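# Computability of the Maximum Allowable Transmission Interval for Linear Networked Control Systems Under Hidden State-dependent Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a disturbance-free linear plant controlled over a finite-state fading channel whose data rate depends on the transmission power and on a controlled environment. The environment state is hidden from both the sensor and the controller, and the controller selects power levels and vehicle commands from what it has observed. Long-run optimization with a hidden state is known to be inapproximable in general. It is shown that the maximum allowable transmission interval (MATI), taken over all such causal schemes, can nevertheless be computed to any prescribed accuracy from rational data. This holds for moment stability and for almost sure stability, with no ergodicity, positivity or identifiability assumption. The moment result follows from a general theorem: the optimal long-run exponential risk-averse cost of every finite partially observed Markov decision process is computable. In contrast, the least average power compatible with stability cannot be approximated by any algorithm, although risk-averse co-design can be solved up to any tolerance. The algorithms establish computability and are not efficient.

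## I. Introduction

### A. Background and Motivation

Moving machinery shadows the wireless links of a factory. Hu and Tamba [1] model this by a *state-dependent Markov channel* (SD-MC), in which the transitions of the data rate depend on the transmission power and on the state of a controlled vehicle. They pose two problems. The first is to find the MATI under which a control loop over this channel is stable in expectation or almost surely. The second is to co-design power and vehicle policies of least average cost under that constraint. Their MATI bounds are sufficient conditions, four to eight times smaller than the simulated thresholds. They also point out that the communication system may have no access to the environment state.

This last point changes both problems. When the environment is hidden, the data rates need not form a Markov chain, and each action affects both the channel and what is learned about it. The designer faces a partially observed Markov decision process (POMDP) with a long-run criterion. For the average-reward criterion, no algorithm can even approximate the optimal value [2]. Finite-horizon dynamic programming does not settle the matter either: Section V shows that it can overestimate the MATI however long the horizon.

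It is therefore unclear whether any method can tell how conservative a MATI bound is. This paper shows that, for linear plants, one can.

### B. Related Work

Data-rate theorems are available for constant rates [3] and for observed, uncontrolled Markov rates [4]. The volume and quantization estimates used below come from that literature. Unknown memoryless channels are studied in [5], [6]. In the present model, a finite list of candidate channels is the special case in which the hidden label never changes.

Moment stability leads to risk-sensitive control, surveyed in [7]. Its partially observed long-run version has been treated under positivity or ergodicity conditions [8], [9]. For average reward, finite-memory policies are nearly optimal [10], but by [2] the memory needed has no computable bound. To my knowledge, no approximation algorithm was known for the risk-averse criterion on general POMDPs.

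The closest results concern weighted automata. Degorre et al. [11] proved that exact threshold problems for energy and mean-payoff games with imperfect information are undecidable. Colcombet and Daviaud [12] gave an approximate comparison algorithm for distance automata, which corresponds to such games *without observations*. They use Simon's factorization forests [13], which decompose a completed word. Here the word is written jointly with the channel, and the policy must act before seeing the rest of it.

The induction in Appendix A is inspired by [12], [13]. Its registers are those of [14], and its nearest-point step is due to Blackwell [15] and to Krasovskii and Subbotin [16]. The main new step is Lemma A.3, which removes or repeats whole ranges of *time scales* in a strategy.

### C. Contributions

- The optimal growth exponent of a finite, partially observed, controlled product of nonnegative matrices is approximated by policies of computable size (Theorem IV.2).
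- For disturbance-free linear plants, with actions selected at the controller, the moment MATI and the almost sure MATI are characterized and shown to be computable (Theorems IV.4 and IV.5).
- In the same model, the least average power is not approximable, by a reduction from [2]. Risk-averse co-design is solvable up to any tolerance (Theorem IV.6).

Sections II and III give the model and the problems. Section IV states the results, Section V gives an example, and Section VI concludes. The proofs are in Section VII.

*Notations:* $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ the Euclidean norm. $\mathbf 1$ is the column of ones, and $\mathbf 1_I$ is the indicator row of a set $I$. A quantity is *computable* if one algorithm, given the problem data and a rational $\epsilon>0$, returns it with error at most $\epsilon$. The letter $C$ denotes constants that do not depend on time.

## II. System Framework

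### A. Linear Plant

The plant is
$$\dot x=Ax+Bu,\qquad x(0)\in\Omega=[-\tfrac12,\tfrac12]^n,$$
with $(A,B)$ rational and stabilizable. Order the eigenvalues $\lambda_i$ of $A$ by decreasing real part. Suppose that exactly $m\ge1$ of them have positive real part, and put $h_j=\sum_{i\le j}\operatorname{Re}\lambda_i$.

### B. Hidden Environment and SD-MC Model

**Definition II.1.** A *hidden SD-MC* consists of finite sets $S$, $\mathcal A$, $\mathcal Y$ of states, actions and observations, a rational kernel $P(s',y\mid s,a)$, a data rate $r:\mathcal Y\to\mathbb Z_{\ge0}$, and an initial distribution with support $I_0\subset S$.

At time $t_k=kT$, $k\ge1$, an action $a_k$ is applied and $(s_k,y_k)$ is drawn from $P(\cdot\mid s_{k-1},a_k)$. The channel then carries $r(y_k)$ bits without error. The information delivered so far, in nats, is
$$R_k=\ln2\sum_{i\le k}r(y_i).$$

The channel of [1] is obtained by letting the state be the pair (environment state, data rate), the action the pair (power, vehicle command), and the observation the data rate. A command may also select a feedback rule, from a finite list, that the vehicle applies to its own state.

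### C. Sensor and Remote Controller

Both ends see $y_k$, and neither has other information about $s_k$. A *scheme* is specified by two families of maps.

- The sensor's $k$th message is a Borel function of $x(0)$ and $y_1,\dots,y_k$.
- The action $a_{k+1}$ and the integrable input $u$ on $[t_k,t_{k+1})$ are functions of the *transcript*, that is, of the first $k$ observations and messages.

Memory is unrestricted. The sensor can influence the power through its messages, but it cannot use the power as a separate signalling channel.

## III. Problem Formulation

**Definition III.1.** For $\eta>0$, a scheme is *$\eta$-stabilizing* if
$$\lim_{t\to\infty}\ \sup_{x(0)\in\Omega}\mathbb E\|x(t)\|^\eta=0.$$
It is *almost surely stabilizing* if $x(t)\to0$ almost surely for every $x(0)\in\Omega$.

The case $\eta=1$ and the almost sure notion are the two convergence requirements of [1].

**Problem III.2 (Stability Problem).** Find the suprema $T_\eta$ and $T_{\rm as}$ of the intervals $T$ for which such schemes exist. The supremum of the empty set is taken to be zero.

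**Problem III.3 (Co-design Problem).** Let $c(s,a)$ be a rational cost, let $\Sigma_k=\sum_{i\le k}c(s_{i-1},a_i)$, and let $x(0)$ be uniform on $\Omega$. Among stabilizing schemes, minimize the average cost or, for $\theta>0$, the risk-averse cost:
$$J_0=\limsup_k\frac1k\mathbb E\Sigma_k,\qquad J_\theta=\limsup_k\frac1{\theta k}\ln\mathbb Ee^{\theta\Sigma_k}.$$

## IV. Main Results

### A. Growth Exponents Under Partial Observation

A *weighted system* consists of a nonempty set $I_0\subset\{1,\dots,d\}$ and nonnegative $d\times d$ matrices $M(a,y)$ such that no $\sum_yM(a,y)$ has a zero row. Let $K\ge1$ be an integer such that all nonzero entries are at least $e^{-K}$ and all row sums of each $\sum_yM(a,y)$ are at most $e^K$.

A *policy* $\sigma$ selects $a_i=\sigma(y_1,\dots,y_{i-1})$. For a row vector $b\ge0$, define
$$Z_k^\sigma(b)=\sum_{y_1,\dots,y_k}b\,M(a_1,y_1)\cdots M(a_k,y_k)\mathbf 1,\qquad \Lambda=\inf_\sigma\limsup_k\frac1k\ln Z_k^\sigma(\mathbf 1_{I_0}).$$
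Then $|\Lambda|\le K$.

**Definition IV.1.** A *frame policy of length $N$* consists of a family $\mathcal W\ni I_0$ of nonempty sets and an $N$-step policy $\sigma_I$ for each $I\in\mathcal W$. Under $\sigma_I$, every nonzero vector $\mathbf 1_IM(a_1,y_1)\cdots M(a_N,y_N)$ must have its support in $\mathcal W$. The *exponent* of the frame policy is
$$\lambda=\max_{I\in\mathcal W}\frac1N\ln Z_N^{\sigma_I}(\mathbf 1_I).$$

A frame policy is run indefinitely by forgetting everything except the support after each frame. Since $b\le(b\mathbf 1)\mathbf 1_{\operatorname{supp}b}$, this gives $Z_{iN}(\mathbf 1_I)\le e^{iN\lambda}$ for $i\ge1$ and $I\in\mathcal W$. Hence $\lambda\ge\Lambda$.

**Theorem IV.2.** There is a computable function $N(d,K,\epsilon)$ such that every weighted system has a frame policy of length $N(d,K,\epsilon)$ with exponent at most $\Lambda+\epsilon$. Consequently, $\Lambda$ is computable when the entries are computable and their zero pattern is given.

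*Proof:* See Appendices A and B.

**Remark IV.3.** For $M(a,y)_{ss'}=e^{\theta c(s,a)}P(s',y\mid s,a)$ with $\theta>0$, the number $\Lambda/\theta$ is the optimal long-run risk-averse cost of an arbitrary finite POMDP. There is no conflict with [2]. The obstruction there is the probability of a one-time event, and constant factors do not affect a growth exponent. The bound on $N$ obtained here is a tower of exponentials whose height depends on $d$.

### B. The MATI for Stochastic Stability

Let $P(a,y)$ be the matrix with entries $P(s',y\mid s,a)$. Let $\Lambda_\eta(T)$ be the exponent $\Lambda$ of the block-diagonal system
$$M(a,y)=\bigoplus_{j=1}^m e^{\eta(Th_j-r(y)\ln2)/j}P(a,y),\tag{1}$$
started from $I_0$ in every block. For this system,
$$Z_k^\sigma=\sum_{s\in I_0}\sum_{j\le m}\mathbb E_s^\sigma e^{\eta(kTh_j-R_k)/j}.$$

**Theorem IV.4.** For every plant and hidden SD-MC in Section II, $T_\eta$ is the unique zero of $\Lambda_\eta$ on $[0,\infty)$. It is computable for rational $\eta>0$. For $0<T<T_\eta$, there is a scheme whose actions follow a frame policy, whose $\eta$th moment decays exponentially, and which is almost surely stabilizing.

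*Proof:* See Appendix C.

For almost sure stability, write $I\cdot(a,y)$ for the support of $\mathbf 1_IP(a,y)$. Let $\mathcal W\ni I_0$ be a family of nonempty subsets of $S$. An action $a$ is *allowed* at $I\in\mathcal W$ if every nonempty $I\cdot(a,y)$ belongs to $\mathcal W$. The family is *closed* if each member has an allowed action.

For a closed family, form a graph on the pairs $(s,I)$ with $s\in I\in\mathcal W$. It has an arc from $(s,I)$ to $(s',I\cdot(a,y))$ whenever $a$ is allowed and $P(s',y\mid s,a)>0$. A *bottom component* $\mathcal C$ is a strongly connected component with no outgoing arc. Let $g_k(\mathcal C)$ be the largest value of $\mathbb E_s^\sigma R_k$ over $(s,I)\in\mathcal C$ and over policies that use only allowed actions when started from $I$.

**Theorem IV.5.** For every plant and hidden SD-MC in Section II,
$$T_{\rm as}=\lim_{\eta\downarrow0}T_\eta=\frac{g^\star}{h_m},\qquad g^\star=\max_{\mathcal W\text{ closed}}\ \min_{\mathcal C\text{ bottom}}\ \inf_k\frac{g_k(\mathcal C)}k,$$
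and $T_{\rm as}$ is computable.

*Proof:* See Appendix D.

Neither theorem decides stability when $T$ equals the threshold.

### C. Co-design of Control and Power Policies

**Theorem IV.6.**

1. Take $\dot x=x+u$, $T=\frac12\ln2$, data rates $\{0,1\}$, and two power levels of costs $0$ and $1$. Fix any stability notion in Definition III.1 and any $\epsilon<\frac14$. No algorithm returns the infimum of $J_0$ over stabilizing schemes within $\epsilon$ for every such hidden SD-MC, even when stabilization is known to be possible.
2. For the model of Section II, there is an algorithm with the following property. Given rational $J$, $\eta>0$, $\theta>0$ and $T>\epsilon>0$, it either returns the frame policy of an $\eta$-stabilizing scheme with interval $T-\epsilon$ and $J_\theta\le J+\epsilon$, or correctly reports that no $\eta$-stabilizing scheme has interval $T$ and $J_\theta\le J$.

*Proof:* See Appendix E.

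## V. Illustrative Example

Take $\dot x=x+u$ and $\eta=1$, with the high-power channel values of [1]. The data rate is $0$ or $2$, and the outage probability is $0.6$ under shadowing and $0.1$ otherwise. Thus $\mathbb E2^{-r}$ equals $0.7$ and $0.325$, respectively.

A vehicle is docked and may be sent away once, for good. In one hidden layout it shadows the link only while docked. In the other it does so only after leaving.

Every observation history is possible in both layouts. Under any policy, therefore, the link ends up permanently shadowed with positive probability. This gives $\Lambda_1(T)=T+\ln0.7$ and $T_1\approx0.357$. With an observed layout, the MATI would be $-\ln0.325\approx1.124$.

Now fix an even horizon $k$ and send the vehicle away halfway through. In both layouts, $\mathbb Ee^{-R_k}=(0.7\cdot0.325)^{k/2}$. The optimal finite-horizon values $\min_\sigma Z_k^\sigma$ thus decay exponentially for every $T<0.740$, which is more than twice the MATI. This is why Proposition A.1 below tracks the supports reached as well as the accumulated weights.

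## VI. Conclusions

For disturbance-free linear plants over hidden SD-MCs, the two problems of [1] have opposite answers. The MATI is computable for every finite channel, in the moment and almost sure senses, whereas the least average power is not. A risk-averse cost restores approximate solvability. Efficient algorithms, nonlinear plants, and vehicles that signal to the transmitter using unbounded private memory are not treated here.

## VII. Appendices

### A. Rescaling a Strategy in Time

The symbols in this appendix, other than $d$, are local to it. Throughout, $0<\epsilon\le1$.

An *arena* has as nodes the nonempty subsets of $\{1,\dots,d\}$. The elements of a node are its *registers*. At each node a player picks a move, and an opponent then picks an edge attached to that move. Both choices are from finite nonempty sets.

An edge $e$ from $I$ to $I'$ carries a *parent map* $\pi_e:I'\to I$ and a *gain* $c_e\in[-1,1]^{I'}$. Register $j$ receives the content of register $\pi_e(j)$ plus $c_e(j)$. For paths, accordingly,
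$$\pi_{uv}=\pi_u\circ\pi_v,\qquad c_{uv}=c_u\circ\pi_v+c_v.$$

The *type* $\tau(w)$ of a path consists of its first node, its last node and $\pi_w$. There are at most $\Theta=4^dd^d$ types, and $\tau(uv)$ is determined by $\tau(u)$ and $\tau(v)$.

Write $|w|$ for the length and $[w]=(|w|,c_w)$, so that $\|[w]\|=|w|$. With parent maps fixing the length coordinate,
$$[uv]=[u]\circ\pi_v+[v],\qquad\|z\circ\pi_v\|\le\|z\|.\tag{2}$$
A *factor* is a contiguous subpath, and $w(t,t']$ is the factor made of edges $t+1,\dots,t'$. A *strategy* assigns a move to each path from a given node. A *$\sigma$-path* is a path consistent with the strategy $\sigma$.

**Proposition A.1.** There is a computable $\nu(d,\epsilon)$ with the following property. In every arena, for all real $N,\tilde N\ge\nu(d,\epsilon)$ and every strategy $\tilde\sigma$, there is a strategy $\sigma$ from the same node such that each $\sigma$-path $w$ with $|w|\le N$ has a *match*. A match is a $\tilde\sigma$-path $\tilde w$ with
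$$\tau(\tilde w)=\tau(w),\qquad\big\|[w]/N-[\tilde w]/\tilde N\big\|\le\epsilon.$$

The match of a path need not extend the match of its prefix. By (2), errors add when matches are concatenated.

A *class* $\mathcal K$ is a set of paths that contains the empty paths and is closed under taking factors. Let $\mathcal K^+$ be the set of paths whose proper prefixes all lie in $\mathcal K$. Call $\mathcal K$ *scalable with modulus* $\nu(\epsilon)$ if the conclusion of Proposition A.1 holds for paths $w\in\mathcal K^+$ whenever $N,\tilde N\ge\nu(\epsilon)$. In the constructions below, $\sigma$ moves arbitrarily wherever it is not specified.

**Lemma A.2.** Let $\mathcal K^{(\kappa)}$ be the class of paths that do not contain $\kappa$ disjoint factors outside $\mathcal K$. If $\mathcal K$ is scalable with modulus $\nu(\epsilon)$, then $\mathcal K^{(\kappa)}$ is scalable with modulus $\nu(\epsilon/\kappa)$.

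*Proof:* Cut the path whenever the current piece leaves $\mathcal K$. On each piece, apply scalability to the continuation of $\tilde\sigma$ after the concatenated matches of the earlier pieces. A path in $(\mathcal K^{(\kappa)})^+$ has at most $\kappa$ nonempty pieces, each in $\mathcal K^+$. ∎

Call $w$ *$\mathcal K$-graded* if $w(t,t']\in\mathcal K$ whenever $1\le t\le t'\le4t$ and $t'<|w|$. The next lemma gives an error that is small relative to the path's own length, however short the path is.

**Lemma A.3.** Let $\mathcal K$ be scalable with modulus $\nu$. There is $\nu'(\epsilon)$, computable from $\nu$ and $d$, such that the following holds for all $N,\tilde N\ge\nu'(\epsilon)$ and every $\tilde\sigma$. For some strategy $\sigma$, each $\mathcal K$-graded $\sigma$-path $w$ with $1\le|w|\le N$ has a nonempty $\tilde\sigma$-path $\tilde w$ of the same type with
$$\left\|\frac{[w]}{|w|}-\frac{[\tilde w]}{|\tilde w|}\right\|\le\epsilon,\qquad\left|\frac{|w|}N-\frac{|\tilde w|}{\tilde N}\right|\le\epsilon.\tag{3}$$

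*Proof:* Put $\delta=\epsilon/30$. Fix integers $\ell_0\ge\max(3,\nu(\delta))$ and $k$ with $2^{-k}\le\delta$.

*Colours.* The *colour* of a scale $\ell>0$ is the set
$$\Big\{\big(\tau(\tilde w),\lfloor[\tilde w]/(\delta\ell)\rfloor\big):\ \tilde w\text{ is a }\tilde\sigma\text{-path},\ |\tilde w|\le2\ell\Big\},$$
with the floor taken in each coordinate. There are at most $V=2^{\Theta\lceil4/\delta+2\rceil^{d+1}}$ colours. If $\ell$ and $\ell'$ have the same colour, each such $\tilde w$ can be *exchanged* for a $\tilde\sigma$-path $\tilde w'$ of the same type with $\|[\tilde w]/\ell-[\tilde w']/\ell'\|\le\delta$.

*Choice of scales.* Put $p=(2^{V^2})!$, so that the $p$th power of every Boolean $V\times V$ matrix is idempotent. Set $\nu'=\ell_02^{k+p\lceil2/\delta\rceil}$.

Let $n$ be the largest multiple of $p$ with $\ell_02^{n+k}\le N$. Then $N=\ell_0\rho^{n+k}$ with $2\le\rho\le2^{1+p/n}\le2+\delta$. Define $\tilde n,\tilde\rho$ from $\tilde N$ in the same way. Put $\ell_j=\ell_0\rho^j$ and $\tilde\ell_i=\ell_0\tilde\rho^i$, and let $\chi_i$ be the colour of $\tilde\ell_i$.

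The graph with arcs $\chi_i\to\chi_{i+1}$, $0\le i<\tilde n$, has a walk of length $\tilde n$ from $\chi_0$ to $\chi_{\tilde n}$. By idempotence it also has one of length $n$. Thus there are indices $i(0),\dots,i(n-1)<\tilde n$, continued by $i(j)=\tilde n-n+j$ for $j\ge n$, such that
$$\chi_{i(0)}=\chi_0,\qquad\chi_{i(j+1)}=\chi_{i(j)+1}.$$

*The strategy.* Let $t_j=\lfloor\ell_j\rfloor$, so that $t_{j+1}\le4t_j$. At time $t_j$, the current path $u$ will have a $\tilde\sigma$-path $\tilde u$ of the same type with
$$\big\|[u]/\ell_j-[\tilde u]/\tilde\ell_{i(j)}\big\|\le6\delta.\tag{4}$$
Follow $\tilde\sigma$ up to time $\ell_0$. One exchange then gives (4) for $j=0$.

During stage $j$, which covers $(t_j,t_{j+1}]$, apply scalability to the continuation of $\tilde\sigma$ after $\tilde u$. Use accuracy $\delta$ and the scales $\ell_{j+1}$ and $\tilde\ell_{i(j)+1}$. If a graded path $w=uv$ ends in this stage, then $v\in\mathcal K^+$, so $v$ has a match $\tilde v$. Put
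$$\tilde w=\tilde u\tilde v,\qquad X=[w]/\ell_{j+1},\qquad\tilde X=[\tilde w]/\tilde\ell_{i(j)+1}.$$
By (2) and (4),
$$\|X-\tilde X\|\le6\delta/\tilde\rho+|1/\rho-1/\tilde\rho|+\delta\le5\delta.$$
In particular $\|\tilde X\|\le2$. At the end of the stage, one exchange restores (4). Errors do not accumulate, because each stage halves the earlier ones.

*The estimates.* Since $\|X\|\ge1/3$, the path $\tilde w$ is nonempty, and the first quantity in (3) is at most $2\|X-\tilde X\|/\|X\|\le30\delta$.

If $j<n$, then $|w|/N\le\delta$ and $|\tilde w|/\tilde N\le2\delta$. If $j\ge n$, these ratios are $\|X\|\rho^{-l}$ and $\|\tilde X\|\tilde\rho^{-l}$, where $l=n+k-j-1\ge0$. They differ by at most $5\delta+l2^{-l-1}\delta\le6\delta$.

Finally, if $|w|\le\ell_0$, take $\tilde w=w$. ∎

For a nonempty path $v$, let $\operatorname{Pre}(v)$ be the set of types of its nonempty prefixes. Let $\mathcal K_h$ be the class of paths whose nonempty factors give at most $h$ different sets $\operatorname{Pre}(v)$. Then $\mathcal K_0$ consists of the empty paths, and $\mathcal K_{2^\Theta}$ contains every path.

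The *rank* of $w$ is the size of the image of $\pi_w$. It is at most the rank of any factor of $w$.

**Lemma A.4.** Let $w\in\mathcal K_{h+1}$ have rank $r$, and let $f\notin\mathcal K_h$ be a factor of $w$. Then $f$ has rank $r$. Moreover, for every nonempty prefix $o$ of $w$ of rank $r$, some prefix of $w$ whose last edge lies in $f$ has type $\tau(o)$.

*Proof:* The factors of $f$ give all $h+1$ sets that occur in $w$. So $w=uvu'$, with $v$ inside $f$ and $\operatorname{Pre}(v)=\operatorname{Pre}(w)$. Some prefix of $v$ has the type of $w$, and hence $f$ has rank $r$.

Let $\mathcal X$ be the set of types of rank $r$ in $\operatorname{Pre}(w)$. Their parent maps all have the image $H=\operatorname{im}\pi_w$. Each of them is $\tau(v')$ for some prefix $v'$ of $v$. The prefix $uv'$ of $w$ also has rank $r$, so $\tau(uv')\in\mathcal X$ and $\pi_u$ is injective on $H$. The map $\tau(v')\mapsto\tau(uv')$ is therefore an injection of the finite set $\mathcal X$ into itself. It is thus onto, and its image contains $\tau(o)$. ∎

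*Proof of Proposition A.1:* The class $\mathcal K_0$ is scalable with modulus $1/\epsilon$, by taking $\sigma=\tilde\sigma$. It suffices to compute a modulus for $\mathcal K_{h+1}$ from one for $\mathcal K_h$. Put
$$\gamma=\epsilon/10,\quad\kappa=2\lceil3/\gamma\rceil,\quad\mathcal K=\mathcal K_h^{(\kappa)},\quad G=2\sqrt{d+1},\quad\delta=\big(\gamma/(3G)\big)^4.$$
Let $N,\tilde N$ be at least the modulus of $\mathcal K$ at accuracy $\gamma$ (Lemma A.2) and at least the bound $\nu'(\delta)$ for $\mathcal K$ (Lemma A.3). We construct $\sigma$ and check it along a $\sigma$-path $w\in\mathcal K_{h+1}^+$ with $|w|\le N$. Let $w^-\in\mathcal K_{h+1}$ be $w$ without its last edge.

*Step 1: the opening.* Use scalability of $\mathcal K$, with accuracy $\gamma$, until the path first has a suffix outside $\mathcal K_h$ of length at most $\gamma N$. Before that time, the path contains fewer than $1/\gamma$ disjoint factors outside $\mathcal K_h$, so it lies in $\mathcal K$. If $w$ ends by that time, it therefore has a match.

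Otherwise, call the opening $o$ and its match $\tilde o$. By Lemma A.4, $o$ has the same rank $r$ as $w^-$. Let $E$ be the space of vectors, with a length coordinate, whose register coordinates are constant on the fibres of $\pi_o$.

Suppose that a prefix of $w^-$ of type $\tau(o)$ ends with a factor $f\notin\mathcal K_h$. The fibres of $\pi_f$ refine those of $\pi_o$, and both maps have rank $r$. Their fibres therefore coincide, so
$$z\circ\pi_f\in E\quad\text{for every }z.\tag{5}$$
Applied to the short suffix of $o$, this shows that $[o]/N$ is within $\gamma$ of some $y_0\in E$. Then $[\tilde o]/\tilde N$ is within $2\gamma$ of $y_0$.

*Step 2: the rounds.* Call $v$ a *loop* if $\tau(ov)=\tau(o)$. Concatenations of loops are loops, and $z\circ\pi_v=z$ for every loop $v$ and every $z\in E$.

Let $\mathcal Z$ be the set of $z\in E$ that have a *witness*, namely a loop $\tilde u$ such that $\tilde o\tilde u$ is a $\tilde\sigma$-path and
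$$\big\|z-[\tilde u]/\tilde N\big\|\le2\gamma|\tilde u|/\tilde N.\tag{6}$$
The empty loop shows that $0\in\mathcal Z$. Since (6) gives $\|z\|\ge(1-2\gamma)|\tilde u|/\tilde N$, bounded sets involve finitely many witnesses. Hence $\mathcal Z$ is closed.

After the opening, play proceeds in rounds. Before each round the path is $ou$, with $u$ a loop, and the player holds $y\in E$ with
$$\big\|y-[u]/N\big\|\le\gamma|u|/N.\tag{7}$$
Initially $u$ is empty and $y=0$. The player picks $z\in\mathcal Z$ nearest to $y$ in Euclidean norm, together with a witness $\tilde u$. It then follows the strategy of Lemma A.3, with accuracy $\delta$, for the continuation of $\tilde\sigma$ after $\tilde o\tilde u$.

The round ends as soon as its path $v$ is a nonempty loop with $\|[v]/|v|-g\|\le\gamma$ for some $g\in E$. Then $y$ is replaced by $y+\alpha g$, where $\alpha=|v|/N$. By (2), this preserves (7).

*Step 3: every round $v$ of $w$, finished or not, is $\mathcal K$-graded.* Suppose that $v(t,t']$, with $1\le t\le t'\le4t$ and $t'<|v|$, contains $\kappa$ disjoint factors outside $\mathcal K_h$. Group them into consecutive pairs. Some pair lies in a window $(t_1,t_2]\subset(t,t']$ of length at most $3t/(\kappa/2)\le\gamma t$.

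By Lemma A.4, there is a time $t_3$ in the second factor of this pair such that $v(0,t_3]$ is a loop. The factor $f=v(t_1,t_3]$ contains the first factor of the pair, so $f\notin\mathcal K_h$. By (2) and (5), $[v(0,t_3]]$ is within $|f|\le\gamma t_3$ of $E$. The round would thus have ended by time $t_3<|v|$, a contradiction.

*Step 4: $y$ stays near $\mathcal Z$.* Consider a finished round $v$. By Step 3, Lemma A.3 supplies a path $\tilde v$ of the same type, which is therefore a loop. Put $\tilde\alpha=|\tilde v|/\tilde N>0$. Then $|\alpha-\tilde\alpha|\le\delta$ and $\|[\tilde v]/|\tilde v|-g\|\le2\gamma$. By (2), $\tilde u\tilde v$ is a witness for $z+\tilde\alpha g$.

Since $z$ is nearest to $y$ and $\|g\|_2\le G$,
$$2\langle y-z,g\rangle\le\tilde\alpha G^2.$$
Let $D$ and $D'$ be the Euclidean distances from $y$ to $\mathcal Z$ before and after the round.

- If $\alpha\le\sqrt\delta$, compare $y+\alpha g$ with $z$. This gives $D'^2\le D^2+\alpha(\tilde\alpha+\alpha)G^2\le D^2+3\sqrt\delta\,\alpha G^2$.
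- If $\alpha>\sqrt\delta$, compare $y+\alpha g$ with $z+\tilde\alpha g$. This gives $D'\le D+\delta G\le D+\sqrt\delta\,\alpha G$.

The distance starts at zero. By induction, it is at most the square root of the sum of the increments of the first kind, plus the sum of those of the second kind. The numbers $\alpha$ sum to at most one, so always
$$D\le\sqrt3\,G\delta^{1/4}+G\sqrt\delta\le\gamma.$$

*Step 5: the match.* Write $w=ouv$, where $v$ is the last nonempty round. Let $y,z,\tilde u$ be the data at the start of that round, and let $\tilde v$ be given by Lemma A.3. Then $\tilde w=\tilde o\tilde u\tilde v$ is a $\tilde\sigma$-path of the same type as $w$.

We have $\|z\|\le1+2\gamma$, and hence $|\tilde u|\le2\tilde N$. By Step 1, (2), (6) and (7),
$$\big\|[ou]/N-y_0-y\big\|\le2\gamma,\qquad\big\|[\tilde o\tilde u]/\tilde N-y_0-z\big\|\le6\gamma.$$
Also $\|y-z\|\le\gamma$, and (3) gives $\|[v]/N-[\tilde v]/\tilde N\|\le2\delta\le\gamma$. The total error is at most $10\gamma=\epsilon$. ∎

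### B. Proof of Theorem IV.2

Assume $\epsilon\le1$. Choose $L$ such that, with $\chi=(2KL+2)^{d^2}$,
$$(1+\ln\chi+2\ln d)/L\le\epsilon/3.$$
Put $\delta=\epsilon/(12K)$ and $N=\lceil\nu(d,\delta)\rceil$. The frame length will be $NL$.

*Step 1: the arena.* For an $L$-step policy $\alpha$ and $\mathbf y\in\mathcal Y^L$, let $M(\alpha,\mathbf y)$ be the corresponding matrix product. Group the strings $\mathbf y$ by the entrywise value of $\lfloor\ln M(\alpha,\mathbf y)\rfloor$, with $\ln0=-\infty$. There are at most $\chi$ groups.

For a group $\mathcal G$, put $\bar M=\sum_{\mathbf y\in\mathcal G}M(\alpha,\mathbf y)$. Its nonzero entries lie in $[e^{-KL},e^{KL}]$, and
$$\bar M\le e\,|\mathcal G|\,M(\alpha,\mathbf y)\qquad(\mathbf y\in\mathcal G).\tag{8}$$

At node $I$, the player picks $\alpha$. The opponent picks a group for which $I'=\operatorname{supp}(\mathbf 1_I\bar M)$ is nonempty, and a map $\pi:I'\to I$ with $\bar M_{\pi(j)j}>0$ for all $j\in I'$. The gain is $c(j)=(KL)^{-1}\ln\bar M_{\pi(j)j}$. Such a group exists because no $\sum_yM(a,y)$ has a zero row.

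*Step 2: a strategy with an unknown constant.* Let $\lambda=\Lambda+\epsilon/3$ and
$$U(b)=\inf_\sigma\sum_{k\ge0}e^{-\lambda kL}Z_{kL}^\sigma(b).$$
This function is monotone and positively homogeneous, and $U(b)\ge b\mathbf 1$. Its finiteness depends only on the support of $b$. Let $\mathcal W$ be the family of nonempty supports on which it is finite. Since $\lambda>\Lambda$, we have $I_0\in\mathcal W$.

Let $b$ have its support in $\mathcal W$, and take a policy within $b\mathbf 1$ of the infimum. Its first $L$ steps $\alpha$ satisfy
$$\sum_{\mathbf y}U\big(bM(\alpha,\mathbf y)\big)\le e^{\lambda L}U(b).$$
Applying (8) and averaging over a group gives $U(b\bar M)\le e^{1+\lambda L}U(b)$ for every group.

Fix $I\in\mathcal W$. Let $\tilde\sigma$ track $b_k=\mathbf 1_I\bar M_1\cdots\bar M_k$ and always play such an $\alpha$. Every $\tilde\sigma$-path $\tilde w$ ends in $\mathcal W$. If its length is $k$, then $e^{KLc_{\tilde w}(j)}\le b_k\mathbf 1\le U(b_k)$. Hence
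$$c_{\tilde w}(j)\le\mu|\tilde w|+C,\qquad\mu=\frac{1+\lambda L}{KL}\in[-2,2].$$

*Step 3: removing the constant.* Apply Proposition A.1 with accuracy $\delta$ and $\tilde N\ge\max(N,C/\delta)$. Only $\tilde N$ depends on $C$. For the resulting strategy $\sigma$, every $\sigma$-path $w$ of length $N$ ends in $\mathcal W$ and satisfies
$$c_w(j)/N\le\mu|\tilde w|/\tilde N+2\delta\le\mu+4\delta.$$

Convert $\sigma$ into an $NL$-step policy $\sigma_I$ as follows. After each $L$ observations, report their group to $\sigma$, together with a parent map that maximizes every new register. By induction, $e^{KLc_w(j)}$ is then the largest product of entries of $\bar M_1,\dots,\bar M_N$ along an index sequence from $I$ to $j$.

The actions depend only on the groups. So $Z^{\sigma_I}_{NL}(\mathbf 1_I)$ is the sum of $\mathbf 1_I\bar M_1\cdots\bar M_N\mathbf 1$ over at most $\chi^N$ group sequences, and each term is a sum of at most $d^{N+1}$ such products. Therefore
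$$\frac1{NL}\ln Z^{\sigma_I}_{NL}(\mathbf 1_I)\le\frac{\ln\chi+2\ln d}L+K(\mu+4\delta)\le\Lambda+\epsilon.$$
The policies $\sigma_I$, $I\in\mathcal W$, form the required frame policy.

There are finitely many frame policies of length $NL$, and their least exponent lies in $[\Lambda,\Lambda+\epsilon]$. Enumerating them computes $\Lambda$. ∎

### C. Proof of Theorem IV.4

Increasing $T$ by $t$ multiplies each block of (1) by a factor between $e^{\eta th_m/m}$ and $e^{\eta th_1}$. The difference quotients of $\Lambda_\eta$ thus lie in $[\eta h_m/m,\eta h_1]$. Also $\Lambda_\eta(0)\le0$. So there is a unique zero, and Theorem IV.2 locates it to any accuracy. It remains to identify it with $T_\eta$.

Let $\varsigma_1\ge\dots\ge\varsigma_n$ be the singular values of $e^{AkT}$. The product of the first $j$ is the norm of the $j$th exterior power, so
$$e^{kTh_j}\le\varsigma_1\cdots\varsigma_j\le e^{kTh_j+o(k)}.$$
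In singular coordinates this gives, for all $z\in\mathbb R^n$ and $\rho>0$,
$$\operatorname{vol}\{x\in\Omega:\|e^{AkT}x+z\|\le\rho\}\le C\rho^je^{-kTh_j}.\tag{9}$$

*Sufficiency.* Suppose $\Lambda_\eta(T)<0$, and run a frame policy with exponent $\lambda<0$. Divide time into epochs of $k$ transmissions, where $k$ is a large multiple of the frame length. Within each epoch use
$$\dot{\hat x}=A\hat x+Bu,\qquad u=F\hat x,$$
with $A+BF$ Hurwitz. At the start of epoch $i$, both ends know a bound $\xi_i\ge\|x-\hat x\|_2$. Initially $\hat x=0$ and $\xi_0=\sqrt n$.

The error at the end of the epoch is known in advance to the sensor, and it lies in a known box with half-sides $\xi_i\varsigma_l$. Each available bit bisects the longest side. At the end of the epoch, $\hat x$ is corrected by the centre of the remaining box.

Suppose $R$ nats were delivered, and let $\xi_i\ell$ be the longest remaining half-side. Let $j\ge1$ be the number of indices with $\varsigma_l\ge\ell$. Only these sides can have been cut, and each still has half-length at least $\xi_i\ell/2$. Hence $(\ell/2)^j\le\varsigma_1\cdots\varsigma_je^{-R}$. Take $\xi_{i+1}=\sqrt n\,\ell\xi_i$. Since $h_j\le h_m$ for $j>m$,
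$$\xi_{i+1}\le e^{o(k)}\max(\Psi,\Psi^{m/n})\,\xi_i,\qquad\Psi=\max_{j\le m}e^{(kTh_j-R)/j}.$$

Conditionally on the past, $\mathbb E\Psi^\eta\le e^{\lambda k}$. Jensen's inequality then gives $\mathbb E\Psi^{\eta m/n}\le e^{\lambda km/n}$. For large $k$ it follows that $\mathbb E\xi_i^\eta\le2^{-i}\xi_0^\eta$.

Finally, $\dot x=(A+BF)x-BF(x-\hat x)$. The supremum of $\|x\|$ over epoch $i$ is therefore at most $C\sum_{l\le i}\beta^{i-l}\xi_l$ for some $\beta<1$. Its $\eta$th moment decays exponentially. These moments are summable, so $x(t)\to0$ almost surely as well.

*Necessity.* Take an $\eta$-stabilizing scheme. For a transcript $\omega$ of length $k$, define:

- $\Omega_\omega$, the set of initial states that produce its messages, given its observations;
- $p_\omega$, the probability of its observations under the action sequence that it prescribes;
- $L_\omega=e^{R_k}\operatorname{vol}\Omega_\omega$.

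On $\Omega_\omega$, the state $x(t_k)$ equals $e^{AkT}x(0)$ plus a constant. Choose $\rho$ so that the bound in (9) equals half of $\operatorname{vol}\Omega_\omega$. Then $\|x(t_k)\|>\rho$ on at least half of $\Omega_\omega$. Since the $\eta$th moments are bounded,
$$\sum_\omega p_\omega e^{-R_k}L_\omega^{1+\eta/j}e^{\eta(kTh_j-R_k)/j}\le C\qquad(j\le m,\ k\ge1).\tag{10}$$

The actions may depend on the messages, so a single policy must still be extracted. Put $\varphi(L)=\max(2L-1,0)$, and run the controller on fictitious messages. After transcript $\omega$ and a new observation $y$, draw the message $\mu$ with probability proportional to $\varphi(L_{\omega y\mu})$.

The average of $L_{\omega y\mu}$ over $\mu$ is $L_\omega$. By convexity, the normalizing sum is at least $2^{r(y)}\varphi(L_\omega)$, which is positive by induction from $\varphi(1)=1$. By telescoping, $\omega$ has probability at most
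$$p_\omega e^{-R_k}\varphi(L_\omega)\tag{11}$$
under this randomized policy.

Since $\varphi(L)\le(2L)^{1+\eta/j}$, (10) shows that $\mathbb Ee^{\eta(kTh_j-R_k)/j}$ is bounded under this policy, for all $j\le m$ at once. For any $\epsilon>0$, sum over $j$ and $k$ with weights $e^{-\epsilon k}$. The sum is finite, so it is finite for some fixed value of the random seed. That deterministic policy has growth exponent at most $\epsilon$. Hence $\Lambda_\eta(T)\le0$. ∎

### D. Proof of Theorem IV.5

Conditioning on the history and the hidden state shows that $g_k(\mathcal C)$ is subadditive. Hence $g(\mathcal C):=\inf_kg_k(\mathcal C)/k$ is also the limit.

*Step 1: $T_{\rm as}\le g^\star/h_m$.* Let $x(0)$ be uniform. Feeding fair random bits to the controller shows that $\sum_\omega p_\omega e^{-R_k}=1$. By (9), every scheme therefore satisfies
$$\mathbb P\{\|x(t_k)\|\le1,\ R_k\le k(Th_m-\epsilon)\}\le Ce^{-\epsilon k}.\tag{12}$$
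For an almost surely stabilizing scheme, the Borel–Cantelli lemma gives $\liminf R_k/k\ge Th_m$ almost surely. Fix an initial state for which this holds. The actions then follow a deterministic policy.

The supports that this policy reaches form a closed family, and the policy uses only allowed actions. Every pair $(s,I)$ of this family occurs with positive probability after some observation history. Fatou's lemma, applied to the continuation of the policy, gives $g(\mathcal C)\ge Th_m$ for every bottom component.

*Step 2: success with positive probability.* The theorem is immediate from Step 1 and Theorem IV.4 if $g^\star=0$, apart from computability, which is treated in Step 5. Otherwise take an optimal family $\mathcal W$, a number $0<v<g^\star$, and a bottom component $\mathcal C$. Let $\bar r=\ln2\max_yr(y)$.

We use the counting argument of Pliss [17]. Call $t\in\{0,\dots,k-1\}$ *good* if $R_{t'}-R_t\ge v(t'-t)$ for all $t\le t'\le k$. Starting from zero, advance one step from a good time, and jump to a violating $t'$ from any other time. This shows that
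$$R_k\le vk+\bar r\cdot\#\{\text{good times}\}.$$

Under a policy attaining $g_k(\mathcal C)$, the expected number of good times is thus at least $2\beta k$, where $2\beta=(g^\star-v)/\bar r$. So some $t\le k-\beta k$ is good with probability at least $\beta$. Conditioning at time $t$ gives a pair in $\mathcal C$ and an allowed policy that keep $R_l\ge vl$ for all $l\le\beta k$ with probability at least $\beta$.

Let $k\to\infty$ and take a diagonal subsequence. This gives a pair $(s_{\mathcal C},I_{\mathcal C})$ and an allowed policy $\sigma_{\mathcal C}$ that keep $R_l\ge vl$ for *all* $l$ with probability at least $\beta$.

*Step 3: success with probability one.* Let $D$ be the number of pairs. From any $I\in\mathcal W$, repeat the following trial.

1. Play uniformly random allowed actions for a uniformly random number of steps in $\{1,\dots,D\}$.
2. Choose a bottom component $\mathcal C$ uniformly at random.
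3. If the current support is $I_{\mathcal C}$, run $\sigma_{\mathcal C}$ until $R_l<vl$, counting from its start.

The stopping test is implementable because data rates are observed. From every pair, some $(s_{\mathcal C},I_{\mathcal C})$ is reachable in between $1$ and $D$ steps. Each trial therefore lasts forever with conditional probability bounded away from zero. Almost surely one does, so $\liminf R_k/k\ge v$ from every $s\in I$.

Fix a random seed for which this remains true, and call the resulting policy $\sigma_I$. For any $0<v'<v$, Fatou's lemma gives $N$ with
$$\mathbb E_s^{\sigma_I}R_N>Nv'\qquad(s\in I\in\mathcal W).\tag{13}$$

*Step 4: the formula.* Consider any frame policy satisfying (13) with $v'>0$. For all sufficiently small $\eta$, we have $\mathbb E_s^{\sigma_I}e^{\eta(Nv'-R_N)/j}<1$ for all pairs and all $j\le m$, because the derivative at $\eta=0$ is negative. Repeating frames gives $\Lambda_\eta(v'/h_m)<0$. By Theorem IV.4,
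$$v'/h_m\le T_\eta\le T_{\rm as}.$$
Together with Steps 1 and 3, this proves the formula.

*Step 5: computability.* The numbers $\max_{\mathcal W}\min_{\mathcal C}g_k(\mathcal C)/k$ are computable upper bounds that converge to $g^\star$. Zero and the rational $v'$ for which some frame policy satisfies (13) form an enumerable set of lower bounds with supremum $g^\star$. Run both searches until they are within the required accuracy. ∎

### E. Proof of Theorem IV.6

*Part 1.* We use the following result of [2], which builds on [18]. For each fixed rational $0<\delta<\frac12$, no algorithm can distinguish rational probabilistic finite automata that accept some word with probability greater than $1-\delta$ from those that accept every word with probability at most $\delta$.

Given an automaton, let $v$ be the supremum of its acceptance probabilities. The environment consists of its states and two absorbing states, *clear* and *shadowed*. The vehicle commands are its letters and the command *park*, which sends its accepting states to clear and its other states to shadowed. The channel carries one bit if the power is high or the environment is clear, and no bits otherwise. Only the data rate is observed.

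We claim that $\inf J_0=(1-v)/2$. For the upper bound, play a nearly optimal word, park, and test the channel at low power. If it is clear, use low power forever. Otherwise, use high power periodically with frequency slightly above $\frac12$. In either case, bisection stabilizes the plant exponentially on every sample path.

For the lower bound, every stability notion implies convergence in probability. By (12), for every $\epsilon'>0$ the first $k$ transmissions carry at least $k(\frac12-\epsilon')$ bits with probability tending to one. For fixed $x(0)$, the observations before parking are determined by the actions, so the commands before parking form a fixed word. Hence, with probability at least $1-v$, the environment never becomes clear. On that event each bit costs one unit, which proves the claim.

The infimum is thus below $\delta/2$ in one case and at least $(1-\delta)/2$ in the other. For small $\delta$, an approximation within $\epsilon<\frac14$ would distinguish them.

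*Part 2.* Add to (1) a block with entries $e^{\theta(c(s,a)-J)}P(s',y\mid s,a)$, and call the resulting exponent $\Lambda(T,J)$. By Appendix C, a frame policy with negative exponent gives an $\eta$-stabilizing scheme with $J_\theta\le J$.

Conversely, suppose that such a scheme exists. Since $\varphi(L)\le2L$, the bound (11) is at most twice the true probability of the transcript. The same holds jointly with the hidden state sequence. The fictitious-message policy therefore at most doubles $\mathbb Ee^{\theta\Sigma_k}$. Including the new block in the weighted sum at the end of Appendix C gives $\Lambda(T,J)\le0$.

Put $\kappa=\epsilon\min(\theta,\eta h_m/m)$ and $\Lambda'=\Lambda(T-\epsilon,J+\epsilon)$, so that $\Lambda'\le\Lambda(T,J)-\kappa$. By Theorem IV.2, compute a frame policy for the relaxed problem and a rational upper bound $\hat\lambda\le\Lambda'+\kappa/2$ on its exponent. If $\hat\lambda<0$, return this policy. Otherwise $\Lambda(T,J)\ge\kappa/2>0$, and the original specification is infeasible. ∎
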